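\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\AWGNC}{\mathrm{AWGNC}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\mf}{\textrm{max-frac}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Pseudocodeword Redundancy of\\ Simplex and Hamming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the simplex code of length $n=2^m-1$ has a parity-check matrix, with row weight $3$ and column weights bounded by an absolute constant, whose minimum AWGNC and BSC pseudoweights are exactly the minimum distance. Its AWGNC and BSC pseudocodeword redundancies are therefore $\Theta(n)$. The previous upper bound was $n(n-1)/6$, which we show to be the exact value for the max-fractional weight. For the Hamming code of the same length, with $m\ge3$, the AWGNC, BSC, and max-fractional pseudocodeword redundancies are $m$, $\min\{2^{m-1},\iota(m)\}=\Theta(m)$, and $n$. Here $\iota(m)$ is the least length of a binary linear intersecting code of dimension $m$.
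\end{abstract}

\section{Introduction}

The errors of a linear-programming (LP) decoder~\cite{FWK} are governed by the pseudocodewords of the parity-check matrix in use. On each channel, the minimum pseudoweight~\cite{FKKR,VK} takes over the part that the minimum distance $D$ plays in maximum-likelihood decoding. It never exceeds $D$, and redundant rows can raise it. The least number of rows with which it reaches $D$ is the \emph{pseudocodeword redundancy}, or pseudoredundancy, of the code. This quantity was studied for the erasure channel in~\cite{SV} and for the BSC in~\cite{KS}. Zumbr\"agel, Flanagan, and Skachek~\cite{ZFS,ZSF} treated the AWGNC, the BSC, and the max-fractional weight.

Those authors proved that for most codes no number of rows is enough. Their main positive examples come from block designs. With $n=2^m-1$, they obtained the upper bound $n$ for the Hamming code and $n(n-1)/6$ for the simplex code, for all three weights, by taking every block of a design as a row. To our knowledge these bounds have not been improved for general $m$. The second underlies the bound for constant-weight codes in~\cite{LZGW}, and both reappear for bit-flipping decoding in~\cite{Z24}. For the erasure channel, by contrast, Etzion~\cite{Etzion} showed that the simplex code needs no redundant rows.

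In this work we ask how much of the design is really needed. In particular, can a \emph{low-density} matrix give the simplex code its full pseudoweight $(n+1)/2$? Table~\ref{tab} contains the answers. For the max-fractional weight no block can be omitted. For the AWGNC and the BSC a vanishing fraction of the blocks suffices, and the simplex code does have such a low-density matrix (Theorem~\ref{thm:main}). The bound on its column weights is very large, so this improvement is an asymptotic one. We also prove that every parity-check matrix of a code with $D\ge3$ has minimum AWGNC pseudoweight at least $3$. This was observed in~\cite{ZFS} for lengths up to $9$.

\begin{table}[h]
\caption{Pseudoredundancies for length $n=2^m-1$, $m\ge3$}
\label{tab}
\centering
\begin{tabular}{lcc}
 & simplex code & Hamming code\\\hline
upper bound of~\cite{ZFS} & $n(n-1)/6$ & $n$\\\hline
max-fractional & $n(n-1)/6$ & $n$\\
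BSC & $\Theta(n)$ & $\min\{2^{m-1},\iota(m)\}$\\
AWGNC & $\Theta(n)$ & $m$
\end{tabular}
\end{table}

The weight-$3$ checks of the simplex code form the linearity test of~\cite{BLR}, and Goldreich and Sudan~\cite{GS} showed that a random sample of $O(n)$ of them is still a good test. We use their sampling idea. Sampling alone leaves an additive error, however, and we can afford none, since every nonzero codeword meets the design bound with equality. Our main step is to bound the error by a small multiple of a quantity that vanishes at the codewords. For this we add small simplex codes as local constraints, in the manner of Tanner~\cite{Tanner}, and use expansion to control pseudocodewords, as was done in~\cite{FMSSW}.

\section{General Settings}

Let $\cC$ be a binary linear $[n,k,D]$ code with parity-check matrix $H$. We write $\cI_j$ for the support of row $j$ and $\cJ_i$ for the support of column $i$. The \emph{fundamental cone} $\cK(H)$ consists of the vectors $x\in\mathbb{R}_{\ge0}^n$ with
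\begin{equation}\label{eq:cone}
x_\ell\le\sum_{i\in\cI_j\setminus\{\ell\}}x_i
\qquad\text{for all rows $j$ and all }\ell\in\cI_j .
\end{equation}
Its elements are the \emph{pseudocodewords}, and they include the codewords. For nonzero $x\ge0$, let $\Phi(\xi)$ be the sum of the $\xi$ largest entries of $x$, interpolated linearly between integers. As in~\cite{ZFS}, put
\begin{gather*}
\w_{\AWGNC}(x)=\frac{(\sum_i x_i)^2}{\sum_i x_i^2},\qquad
\w_{\mf}(x)=\frac{\sum_i x_i}{\max_i x_i},\\
\w_{\BSC}(x)=2\,\Phi^{-1}(\Phi(n)/2).
\end{gather*}
(The BSC weight in~\cite{KS} is defined slightly differently.) Thus
\begin{equation}\label{eq:bsc}
\w_{\BSC}(x)\ge D\iff\Phi(D/2)\le\Phi(n)/2 .
\end{equation}
For each of the three weights, $\w^{\min}(H)$ is the minimum over $\cK(H)\setminus\{0\}$. The pseudoredundancy $\rho(\cC)$ is the least number of rows of a matrix with $\ker H=\cC$ and $\w^{\min}(H)=D$. Clearly $\rho(\cC)\ge n-k$.

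Let $m\ge2$, $G=\F_2^m$, and $N=2^m$. A \emph{point} is a nonzero element of $G$, and a \emph{line} is a set of three points $\{g,h,g+h\}$. The $[N-1,m,N/2]$ simplex code $\cS_m$ consists of the words $(\langle u,g\rangle)_{g\ne0}$ with $u\in G$. Its dual is the Hamming code $\cH_m$, whose words of weight $3$ are the lines. We identify a parity-check matrix of $\cH_m$ without zero or repeated rows with the spanning set $R\subseteq G\setminus\{0\}$ of vectors $u$ that give its rows.

\section{Codes Based on Designs}

Recall that in an $(n,d,\lambda)$ BIBD every block has $d$ of the $n$ points, and every pair of points lies in exactly $\lambda$ blocks. The following bound is due to~\cite{ZFS}.

\begin{lemma}\label{lem:design}
If the rows of $H$ include the blocks of an $(n,d,\lambda)$ BIBD, then $\w^{\min}_{\mf}(H)\ge1+(n-1)/(d-1)$.
\end{lemma}

We first show that the resulting bounds on $\rho_{\mf}$ are exact.

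\begin{proposition}\label{prop:steiner}
Let $\cC^\perp$ have minimum distance $d\ge3$. Suppose that its words of weight $d$ span it and form an $(n,d,1)$ BIBD, and that $D=1+(n-1)/(d-1)$. Then $\rho_{\mf}(\cC)$ equals the number of blocks.
\end{proposition}

\begin{proof}
The blocks suffice by Lemma~\ref{lem:design}. Suppose that a block $B$ is not a row of $H$, and pick $p\in B$. Let $x$ equal $d-1$ at $p$, $1-1/d$ on $B\setminus\{p\}$, and $1$ elsewhere.

For a row of weight above $d$, the right-hand side of~\eqref{eq:cone} is at least $d(1-1/d)=\max_i x_i$. On a block through $p$ other than $B$, the entries are $d-1,1,\dots,1$. On a block avoiding $p$ there are at least three entries, all in $[2/3,1]$. Hence $x\in\cK(H)$, and $\w_{\mf}(x)<1+(n-1)/(d-1)$.
\end{proof}

\begin{example}
Taking $d=3$ gives $\rho_{\mf}(\cS_m)=n(n-1)/6$. For $q=2^s$, the PG$(2,q)$ code has $D=q+2$, and the minimum-weight words of its dual are the lines of the plane~\cite[Ch.~6]{AK}. Its max-fractional pseudoredundancy is therefore $q^2+q+1$.
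\end{example}

\begin{proposition}\label{prop:hammf}
For $m\ge3$ we have $\rho_{\mf}(\cH_m)=2^m-1$.
\end{proposition}

\begin{proof}
The nonzero words of $\cS_m$ form an $(N-1,N/2,N/4)$ BIBD, so they suffice by Lemma~\ref{lem:design}. Suppose that some $u_0\ne0$ is not in $R$. Let $x$ equal $1$ on the $N/2-1$ points of $u_0^\perp$, $N/4$ at one further point, and $0$ elsewhere. Every row contains exactly $N/4\ge2$ points of $u_0^\perp$, so $x$ is a pseudocodeword. Its max-fractional weight is $3-4/N$.
\end{proof}

\section{Pseudoredundancy of Simplex Codes}

In this section a vector $x\ge0$ is regarded as a function on $G$ with $x(0)=0$. The symbol $\E$ denotes the average over $G$ or $G\times G$, and $\E_X$ the average over a set $X$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\E$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Define
\begin{gather*}
\sigma(g,h)=x(g)+x(h)-x(g+h),\\
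v=v(x)=\|\sigma_-\|_2,\qquad b=b(x)=\min_{|Z|=N/4}\E_Z\,x .
\end{gather*}
So $v$ measures how far $x$ violates the inequalities of \emph{all} lines, and $b$ is the mean of the smallest quarter of its values. The full design enforces $v=0$. We will see that $v\le b/25$ is enough, and that $O(n)$ lines can enforce this.

\subsection{A Criterion for Full Pseudoweight}

\begin{lemma}\label{lem:crit}
Let $x\ge0$ be nonzero with $v\le b/25$. Then $\w_{\BSC}(x)\ge N/2$ and $\w_{\AWGNC}(x)\ge N/2$. Equality in the latter holds only if $x$ is a multiple of a word of $\cS_m$.
\end{lemma}

\begin{proof}
Scale $x$ so that $\E x=1/2$. For every $h$ we then have
\begin{equation}\label{eq:avg}
\E_g\,\sigma(g,g+h)=1-x(h).
\end{equation}

Let $T\subseteq G$ carry the $N/4$ largest values of $x$. By~\eqref{eq:bsc}, the claim for the BSC is that $\E_T\,x\le1$. Average~\eqref{eq:avg} over $h\in T$. The terms with $g\in T$ contribute
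\[
\tfrac14\,\E_{g,h\in T}\big(x(g)+x(g+h)-x(h)\big)
=\tfrac14\,\E_{g,h\in T}\,x(g+h).
\]
This is at least $b/4$, because each set $g+T$ has $N/4$ elements. The other terms contribute at least $-4\,\E\sigma_-\ge-4v$. Hence $1-\E_T\,x\ge b/4-4v\ge0$.

The claim for the AWGNC is that $\E[x(1-x)]\ge0$. By~\eqref{eq:avg} and Jensen's inequality, $\|(x-1)_+\|_2\le v$. As $v\le b\le1/2$, we obtain
\[
\E[x(x-1)_+]\le v+v^2\le2v .
\]
The smallest $N/4$ values of $x$ are at most $2/3$, since $\E x=1/2$. They contribute at least $b/12$ to $\E[x(1-x)_+]$. Therefore
\[
\E[x(1-x)]\ge b/12-2v\ge b/300\ge0 .
\]
If the left-hand side is zero, then $b=v=0$, so $x\le1$ and $\sigma\ge0$. It follows that $x$ takes only the values $0$ and $1$. Its zero set has $N/2$ elements and is closed under addition, so $x\in\cS_m$.
\end{proof}

\subsection{Choice of the Checks}

We select two kinds of lines. The first is a random sample. The second consists of all lines inside some random $4$-dimensional subspaces.

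\begin{lemma}\label{lem:lines}
For each $0<\epsilon<1$ there is a constant $K$ such that, for all large $m$, there is a set $\cL$ of lines, with at most $K$ through any point, having the following properties.
\begin{itemize}
\item[(a)] Let $A,B,C\subseteq G$. If at least $\epsilon N^2$ pairs $(g,h)\in A\times B$ have $g+h\in C$, then $\{g,h,g+h\}\in\cL$ for one of these pairs.
\item[(b)] Each point $g$ is assigned $40$ subspaces of dimension $4$ that contain $g$ and all of whose lines are in $\cL$. For any set $X$ of at most $N/1000$ points, at most $|X|/8$ points $g$ have all their assigned subspaces meeting $X\setminus\{g\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We construct a set of lines for each property and take the union.

(a) Choose $\lceil5N/\epsilon\rceil$ pairs one after another. Call a point \emph{full} once it lies on at least $200/\epsilon^2$ of the lines chosen so far. Each pair $(g,h)$ is uniform among those for which $\{g,h,g+h\}$ is a line without full points. There are never more than $\epsilon N/12$ full points. So at most $3N(\epsilon N/12+1)\le\epsilon N^2/2$ pairs are excluded.

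Fix $A,B,C$ as in (a). Whatever the earlier choices, each step finds a suitable pair with probability at least $\epsilon/2$. The probability that some triple $A,B,C$ is missed is thus at most $8^N\mathrm{e}^{-5N/2}<1$.

(b) Choose the $40n$ subspaces one after another. Now call a point full once it lies in $16800$ subspaces assigned to other points. There are never more than $40n\cdot14/16800=n/30$ full points. A subspace for $g$ is chosen uniformly among those that contain $g$ and no full point other than $g$.

A uniform $4$-dimensional subspace through $g$ contains any given other point with probability $14/(n-1)$. So at least half of these subspaces are allowed. If $|X|=s\ge1$, the chosen subspace therefore meets $X\setminus\{g\}$ with conditional probability at most $28s/(n-1)\le30s/N$.

Put $t=\lfloor s/8\rfloor+1$, so that $s/8<t\le s$. For $s\le N/1000$, the probability that (b) fails for some $X$ of size $s$ is at most
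\[
\binom Ns\binom Nt\Big(\frac{30s}{N}\Big)^{40t}
\le\Big(\mathrm{e}^2\,30^5\,\frac{s^3}{N^3}\Big)^{s}\le5^{-s}.
\]
These bounds sum to less than $1$.

In both constructions the number of lines through a point is bounded independently of $m$.
\end{proof}

We remark that the local dependencies provided by (b) are essential to our approach. Suppose that $m\ge3$, and that a point $z$ lies on exactly $t\ge1$ chosen lines, which span a space of dimension $t+1$. Some codeword vanishes at $z$ and equals $1$ on the other points of these lines. Raising its entry at $z$ to $2$ gives a pseudocodeword with $b=0<v$.

\subsection{From the Chosen Lines to All Lines}

The next lemma approximates an arbitrary $x\ge0$ by a function on four cosets. Its Fourier step is a variant of Bogolyubov's argument (see~\cite[Ch.~4]{TV}).

\begin{lemma}\label{lem:coset}
For every $x\ge0$ there are a subgroup $U$ of index $4$ and a function $\bar x$, constant on the cosets of $U$ and zero on $U$, such that $\|x-\bar x\|_1\le4000\,(b+v)$.
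\end{lemma}

\begin{proof}
Let $Z$ attain the minimum defining $b$, and put $\phi(u)=\E_{z\in Z}(-1)^{\langle u,z\rangle}$. Parseval's identity gives $\sum_u\phi(u)^2=4$. Let $\Lambda=\{u:|\phi(u)|\ge0.9\}$.

The number $(1-|\phi(u)|)/2$ is the fraction of $Z$ on which $\langle u,\cdot\rangle$ takes its minority value, so it is subadditive in $u$. Hence $|\phi(u+u')|\ge0.8$ for $u,u'\in\Lambda$. Three independent elements of $\Lambda$ would give
\[
\textstyle\sum_u\phi(u)^2\ge1+3\cdot0.81+3\cdot0.64>4 .
\]
So there is a subgroup $U$ of index $4$ orthogonal to $\Lambda$.

Let $S$ be the sum of $20$ independent uniform elements of $Z$. For $g\in U$,
\begin{align*}
\Pr(S=g)&=\frac1N\sum_u\phi(u)^{20}(-1)^{\langle u,g\rangle}\\
&\ge\frac{1-3\cdot0.9^{18}}{N}\ge\frac1{2N}.
\end{align*}
The expectation of $x(S)$ is thus at least $\frac18\E_U\,x$. On the other hand, each summand and each partial sum takes any given value with probability at most $4/N$. Each new summand therefore raises the expectation of $x$ by at most $b+16\,\E\sigma_-\le b+16v$. It follows that
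\[
\E_U\,x\le160\,(b+16v).
\]

For $g\notin U$ let $\bar x(g)=\E_{z\in U}\,x(g+z)$, and let $\bar x=0$ on $U$. We have
\[
|x(g)-x(g+z)|\le x(z)+\sigma_-(g,z)+\sigma_-(g+z,z).
\]
Averaging over $g\in G$ and $z\in U$ shows that $G\setminus U$ contributes at most $\E_U\,x+8v$ to $\|x-\bar x\|_1$. The set $U$ contributes $\frac14\E_U\,x$. The total is at most $200b+3208v$.
\end{proof}

We now fix the absolute constants
\[
\theta=10^{-7},\quad M=1000\cdot2^{60},\quad L=\frac{8M}{\theta},\quad
\epsilon=\frac{\theta^2}{M^2L^3}.
\]
Let $\cL$ be given by Lemma~\ref{lem:lines} for this $\epsilon$, and let $H_\cL$ be the matrix whose rows are the lines of $\cL$.

\begin{lemma}\label{lem:relative}
Let $x\in\cK(H_\cL)$, let $U$ be a subgroup of index $4$, and let $\bar x$ be constant on the cosets of $U$ and zero on $U$. Then $v(x)\le20\,\theta\,\|x-\bar x\|_1$.
\end{lemma}

\begin{proof}
Put $f=x-\bar x$. By scaling, it suffices to show that $\|f\|_1\le1$ implies $v\le20\theta$.

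We first use (b) to bound the large values of $f$. Let $V$ be a subspace assigned to a point $g$. Since $|V\cap U|\ge4$, there is some $z\in(V\cap U)\setminus\{0,g\}$. The line $\{g,z,g+z\}$ lies in $V$, so $|x(g)-x(g+z)|\le x(z)$. As $\bar x(g)=\bar x(g+z)$ and $\bar x(z)=0$, this gives
\begin{equation}\label{eq:local}
|f(g)|\le|f(z)|+|f(g+z)| .
\end{equation}
Let $X_j=\{g:|f(g)|>1000\cdot2^j\}$, and note that $0\notin X_j$. Markov's inequality gives $|X_0|\le N/1000$. By~\eqref{eq:local}, every subspace assigned to a point $g\in X_{j+1}$ meets $X_j\setminus\{g\}$. Property (b) and induction now give $|X_j|\le8^{-j}N/1000$.

Let $O=X_{60}=\{g:|f(g)|>M\}$, and let $f_O$ equal $|f|$ on $O$ and $0$ elsewhere. Then
\[
\|f_O\|_2^2\le\sum_{j\ge60}\frac{(2000\cdot2^j)^2}{1000\cdot8^j}
=8000\cdot2^{-60}\le\theta^2 .
\]
In particular $|O|\le\theta^2N/M^2$.

Next we use (a). Partition $G\setminus O$ according to the coset of $U$ and the value of $f$, dividing $[-M,M]$ into intervals of length $\theta$. This gives at most $L$ cells, and $x$ varies by at most $\theta$ on each. Call a pair $(g,h)$ \emph{good} if $g$, $h$, $g+h$ lie in cells $A$, $B$, $C$ that satisfy the hypothesis of (a). Call it \emph{bad} otherwise. Comparing a good pair with the line supplied by (a) gives $\sigma(g,h)\ge-3\theta$. The fraction of bad pairs is at most
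\[
3\theta^2/M^2+L^3\epsilon=4\theta^2/M^2<1/16 .
\]

It remains to bound $\sigma_-$ on the bad pairs. The quantity $\bar x(g)+\bar x(h)-\bar x(g+h)$ depends only on the cosets of $g$ and $h$. Each of the $16$ pairs of cosets contains a good pair, so this quantity is always at least $-3\theta-3M\ge-4M$. Since $|f|\le M+f_O$, every pair satisfies
\begin{multline*}
\sigma_-(g,h)\le3\theta+7M\cdot\mathbf{1}[(g,h)\text{ is bad}]\\
+f_O(g)+f_O(h)+f_O(g+h).
\end{multline*}
Taking norms gives $v\le3\theta+7M\cdot2\theta/M+3\theta=20\theta$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for every $m\ge2$, the code $\cS_m$ has a parity-check matrix $H$ with row weight $3$, column weights at most $K$, and
\[
\w^{\min}_{\AWGNC}(H)=\w^{\min}_{\BSC}(H)=2^{m-1}.
\]
The only pseudocodewords of $H$ with minimum AWGNC pseudoweight are the multiples of codewords.
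\end{theorem}

\begin{proof}
For large $m$ take $H=H_\cL$. By Lemmas~\ref{lem:coset} and~\ref{lem:relative}, every $x\in\cK(H)$ has $v\le0.008\,(b+v)$, and hence $v\le b/25$. For the finitely many remaining $m$ take all lines, so that $v=0$, and enlarge $K$ accordingly. Lemma~\ref{lem:crit} gives the statements on pseudoweights.

We must still check that $\ker H=\cS_m$. The kernel contains $\cS_m$. Its nonzero words are pseudocodewords, so they have Hamming weight at least $N/2$. If it has $Q$ words, summing their weights gives $(Q-1)N/2\le(N-1)Q/2$. Thus $Q\le N$.
\end{proof}

\begin{corollary}
For the AWGNC and the BSC we have $n-m\le\rho(\cS_m)\le Kn/3$, where $n=2^m-1$.
\end{corollary}

The same improvement applies to the constant-weight code obtained by repeating each coordinate of $\cS_m$ exactly $t$ times. Adding $(t-1)n$ rows of weight $2$ multiplies both minimum pseudoweights by $t$. For these two channels, $O(2^m)$ redundant rows therefore suffice, in place of the order $4^m$ in~\cite[Thm.~9]{LZGW}. We do not know the best constant in the corollary.

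\section{Pseudoredundancy of Hamming Codes}

\subsection{The AWGNC}

Here no redundant rows are needed, for any code of distance $3$.

\begin{theorem}\label{thm:three}
If $D\ge3$, then $\w^{\min}_{\AWGNC}(H)\ge3$ for every parity-check matrix $H$. In particular, $\rho_{\AWGNC}(\cH_m)=m$.
\end{theorem}

\begin{proof}
Let $x\in\cK(H)$, and order the columns so that $x_1\ge\dots\ge x_n$. Put $s_i=x_i+\dots+x_n$, $x_{n+1}=s_{n+1}=0$, and $\cJ_0=\varnothing$. Let $t$ be maximal with $\cJ_0\subset\cJ_1\subset\dots\subset\cJ_t$. These inclusions are strict, since the columns are nonzero and distinct.

For $1\le i\le t$, a row in $\cJ_i\setminus\cJ_{i-1}$ has its first nonzero entry in column $i$. So $x_i\le s_{i+1}$, and
\begin{equation}\label{eq:tele}
s_i^2-s_{i+1}^2-3x_i^2=2x_i(s_{i+1}-x_i)\ge0 .
\end{equation}
Put $y=x_{t+1}$ and $s=s_{t+1}$. If $t<n$, take a row in $\cJ_t\setminus\cJ_{t+1}$, and let $i\le t$ be the column of its first nonzero entry. Then $x_i\le s_{i+1}-y$, so for this $i$ the expression in~\eqref{eq:tele} is at least $2y^2$. If $t=n$, then $y=0$. In either case, summing~\eqref{eq:tele} yields
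\[
s_1^2-3\sum_{i\le t}x_i^2\ge s^2+2y^2 .
\]

It remains to show that $3\sum_{i>t}x_i^2\le s^2+2y^2$. If $s\ge2y$, then
\[
3\sum_{i>t}x_i^2\le3sy=s^2+2y^2-(s-y)(s-2y).
\]
If $y\le s<2y$, then
\begin{align*}
3\sum_{i>t}x_i^2&\le3y^2+3(s-y)^2\\
&=s^2+2y^2-2(s-y)(2y-s).
\end{align*}
Both bounds are at most $s^2+2y^2$.
\end{proof}

\subsection{The BSC}

A binary linear code is \emph{intersecting} if no two of its nonzero words have disjoint supports~\cite{CL}. Equivalently, the support of no nonzero word is contained in that of another. Let $\iota(m)$ be the least length of such a code of dimension $m$.

The columns of a parity-check matrix $R$ of $\cH_m$ are the nonzero words of an $[|R|,m]$ code. Hence $\iota(m)$ is the least size of a set $R$ such that, for all distinct points $i$ and $j$, some row contains $i$ but not $j$. A set of $\ell$ random rows fails this with probability less than $4^m(3/4)^\ell$. This gives the known bound $\iota(m)\le\lceil4.82\,m\rceil$ (see~\cite{CL}).

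\begin{theorem}\label{thm:hambsc}
For $m\ge3$ we have
\[
\rho_{\BSC}(\cH_m)=\min\{2^{m-1},\iota(m)\}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:bsc}, we have $\w_{\BSC}(x)\ge3$ if and only if
\begin{equation}\label{eq:pair}
x_i\le\sum_{g\ne i,j}x_g\qquad\text{for all distinct points }i,j.
\end{equation}
A row containing $i$ but not $j$ implies this inequality. So $\iota(m)$ rows suffice.

Next, fix a point $p$ and let $R=\{u:\langle u,p\rangle=1\}$. This is a spanning set of size $2^{m-1}$. If $j\ne p$, the equations $\langle u,p\rangle=\langle u,i\rangle=1$ and $\langle u,j\rangle=0$ are consistent, so some row contains $i$ but not $j$. If $j=p$, let $s$ be the sum of the entries of $x$ outside $\{i,p,i+p\}$. Averaging~\eqref{eq:cone} over the rows that contain $i$, and over those that do not, gives
\[
x_i\le x_p+s/2,\qquad x_p\le x_{i+p}+s/2 .
\]
Together these imply~\eqref{eq:pair}. So $2^{m-1}$ rows also suffice.

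Conversely, let $|R|<\min\{2^{m-1},\iota(m)\}$. There are then distinct points $i,j$ such that every row containing $i$ contains $j$. There is also some $u_0\notin R$ with $\langle u_0,j\rangle=1$. Let $Y=u_0^\perp\setminus\{0,i\}$. Put $\kappa=1$ if $i\in u_0^\perp$ and $\kappa=0$ otherwise. Define
\[
x_i=N/2-\kappa,\qquad x_j=N/4,\qquad x_g=1\ \ (g\in Y),
\]
and let $x$ vanish elsewhere.

Every row contains exactly $N/4\ge2$ points of $u_0^\perp$. The nonzero entries on a row avoiding $i$ are thus $N/4$ ones and possibly $x_j$, so~\eqref{eq:cone} holds there. On a row containing $i$, the other nonzero entries are $x_j$ and $N/4-\kappa$ ones. Their sum is $x_i$, so~\eqref{eq:cone} holds again. Hence $x$ is a pseudocodeword. It violates~\eqref{eq:pair}, because $|Y|=x_i-1$.
\end{proof}

For a general code with $D=3$, the matrix used in~\cite{ZFS} consists of all dual codewords. For the two channels, this exponential number of rows can be replaced by a linear one.

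\begin{corollary}
Every $[n,k,3]$ code $\cC$ has $\rho_{\AWGNC}(\cC)=n-k$ and $\rho_{\BSC}(\cC)\le\lceil4.82\,(n-k)\rceil$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:three}. For the second, take a parity-check matrix with $n-k$ rows and encode each column by a shortest intersecting code of dimension $n-k$. The kernel is unchanged. For any two coordinates $i\ne j$, some row now contains $i$ but not $j$, which gives~\eqref{eq:pair}.
\end{proof}

\begin{example}
For $m=3,4,5,6$ one has $\iota(m)=6,9,13,15$~\cite{Sloane}. The Hamming codes of lengths $7$, $15$, $31$, and $63$ therefore have BSC pseudoredundancies $4$, $8$, $13$, and $15$. For length $7$, our results give $3$, $4$, and $7$ for the AWGNC, the BSC, and the max-fractional weight. These agree with the values found by computer search in~\cite{ZFS}.
\end{example}

\end{document}
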